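\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\spn}{span}

\title{Presenting all Loop-Cumulative Logics by Quantum States
Requires Doubly Exponential Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
Once $n$ propositions are interpreted as closed subspaces of a Hilbert space,
every state defines a consequence operation. Lehmann showed that it is an
L-logic: it satisfies Inclusion and Loop. Any one L-logic on $n$ propositions
is obtained in this way in dimension less than $2^n$. We show that the least
dimension in which one choice of subspaces yields all L-logics, as the state
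varies, is $2^{\Theta(2^n)}$. The lower bound is explicit and uses only
Cumulativity and the superposition of states. It concerns exact consequence:
dimension $2^n-1$ suffices if any positive error probability is tolerated.
If at most $k$ premises are considered, the dimension is
$2^{\Theta(n^{k+1})}$ for fixed $k\geq2$, and $2^{n+O(\log n)}$ for $k=1$.
On a Boolean algebra with $N$ atoms it is $2^{\Theta(2^N)}$ for the L-logics
with proper conjunction and negation, and $N!$, up to a factor $O(N)$,
for those that also have a proper disjunction.
\end{abstract}

\section{Introduction}
In~\cite{EG}, Engesser and Gabbay attached a nonmonotonic consequence relation
to each state of a quantum system: a proposition follows from some premises if
it is certain once the state has been projected on them.
In~\cite{Lehmann}, Lehmann studied these relations on languages without
connectives. His Theorem~9 says that they are L-logics, the counterpart of the
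loop-cumulative relations of~\cite{KLM}. He asked whether this theorem can be
improved, that is, whether they have further properties.

On a finite language, if the subspaces may be chosen to suit the logic, they
have none: a short construction presents every L-logic on $n$ propositions in
dimension less than $2^n$. In the picture of Engesser and Gabbay, however, the
subspaces belong to the system, and it is the state that selects the logic.
We therefore ask for which {\em systems} Lehmann's theorem is best possible.
Call a system of $n$ subspaces universal if every L-logic is the logic of one of
its states, and let $U(n)$ be the least dimension of such a system.
The main result of this paper, Theorem~\ref{the:main}, is that for $n\geq4$
\[
2^{n-4}\ \leq\ \log_2U(n)\ \leq\ 2^{n+1}+n .
\]
Each logic thus fits in $n$ qubits, but a universal system needs $\Theta(2^n)$
qubits. Up to a constant factor in the number of qubits, one cannot do better
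than to give each logic an orthogonal summand of its own.

Sections~\ref{sec:L} and~\ref{sec:frames} prepare the upper bound and treat
single logics. Section~\ref{sec:univ} proves the main result.
Section~\ref{sec:weaker} finds the cost of three weaker forms of universality,
and Section~\ref{sec:conn} adds the connectives of~\cite{Lehmann}.

\subsection{Reflections on the results}
An operation on $n$ propositions is described by $n2^n$ bits, and a state has
as many continuous coordinates as the space has dimensions. One might therefore
expect a singly exponential dimension to suffice, and for monotonic logics it
does. The obstacle is that a superposition of states inherits all the
inferences they share, and must itself define a cumulative logic.
We build doubly exponentially many logics for which this forces the states to be
linearly independent. The construction rests on a chain of theories, in
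Lehmann's order $<$, whose length is a constant fraction of $2^n$.
For a monotonic logic that order is inclusion, and its chains have at most $n+1$
elements.

\section{L-logics}
\label{sec:L}
\subsection{Definition}
Throughout, $\cL$ is a finite non-empty set of propositions and an operation is
a map $\cC:2^{\cL}\longrightarrow2^{\cL}$. Until Section~\ref{sec:conn},
$n=|\cL|$. We write $\cC(A,a)$ for $\cC(A\cup\{a\})$, and so on.
The following properties are taken from~\cite{Lehmann}.
\[
\begin{array}{ll}
{\bf Inclusion} & A\subseteq\cC(A),\\[2pt]
{\bf Cumulativity} & A\subseteq B\subseteq\cC(A)\ \Rightarrow\ \cC(A)=\cC(B),\\[2pt]
{\bf Loop} & A_i\subseteq\cC(A_{i+1})\text{ for all $i$ modulo $l$}
\ \Rightarrow\ \cC(A_0)=\cC(A_1).
\end{array}
\]
A {\em C-logic} satisfies Inclusion and Cumulativity. An {\em L-logic} satisfies
Inclusion and Loop for every $l$; it is then a C-logic.
A set $T$ is a {\em theory} if $\cC(T)=T$. In a C-logic every $\cC(A)$ is a
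theory. A set $A$ is {\em inconsistent} if $\cC(A)=\cL$.

\begin{lemma}
\label{le:inc}
In a C-logic, if $A$ is inconsistent and $A\subseteq\cC(B)$, then $B$ is
inconsistent.
\end{lemma}
\begin{proof}
The set $A\cup B$ lies between $B$ and $\cC(B)$, and also between $A$ and
$\cC(A)=\cL$. By Cumulativity, $\cC(B)=\cC(A\cup B)=\cL$.
\end{proof}

\subsection{Lists}
\begin{definition}
A {\em list} of length $m\geq0$ is a sequence $T_1,\ldots,T_m$ of proper subsets
of $\cL$. Put $T_{m+1}=\cL$. The {\em rank} $\rho(A)$ of a set $A$ is the least
$i$ such that $A\subseteq T_i$. The operation of the list is
$\cC(A)=T_{\rho(A)}$.
\end{definition}
It is immediate that
\begin{equation}
\label{eq:rank}
A\subseteq\cC(B)\ \Rightarrow\ \rho(A)\leq\rho(B).
\end{equation}
The next lemma is known in substance; see Section~\ref{sec:prev}.
\begin{lemma}
\label{le:list}
The operation of a list is an L-logic. Every L-logic is the operation of a list
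that enumerates its consistent theories without repetition.
\end{lemma}
\begin{proof}
Inclusion is clear. By~(\ref{eq:rank}), all the sets of a loop have the same
rank, and hence the same consequences.

Conversely, let $\cC$ be an L-logic. For theories $T$ and $S$, write $T\leq S$
if $T=\cC(A)$ for some $A\subseteq S$, and $T<S$ if moreover $T\neq S$.
By Loop, $<$ has no cycles~\cite[Lemma~19]{Lehmann}. Enumerate the theories in
an order that extends $<$. Then $\cL$ comes last, and $\cC(A)$ precedes every
other theory that includes $A$.
\end{proof}

\subsection{The number of L-logics}
The obvious description of an L-logic takes $n2^n$ bits. To match our lower
bound we must remove the factor $n$. We adapt the standard proof that an acyclic
orientation of a graph is determined by its out-degrees.
\begin{lemma}
\label{le:count}
There are fewer than $2^{2^{n+1}}$ L-logics on $n$ propositions.
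\end{lemma}
\begin{proof}
For $T\subseteq\cL$, let $s_{\cC}(T)$ be the number of sets $A$ with
$\cC(A)=T$. These are $2^n$ non-negative integers with sum $2^n$, so there are
at most $\binom{2^{n+1}-1}{2^n}<2^{2^{n+1}}$ possible functions $s_{\cC}$.
We show that $s_{\cC}$ determines $\cC$.

Let $\cC$ and $\cC'$ be L-logics with $s_{\cC}=s_{\cC'}$. They have the same
theories, namely the sets on which this function is positive. Enumerate these
as in Lemma~\ref{le:list} for $\cC$, and let $\iota(T)$ be the position of $T$.
Since $\cC'(A)$ is a theory that includes $A$, we have
$\iota(\cC(A))\leq\iota(\cC'(A))$ for every $A$. Summed over $A$, both sides
give $\sum_Ts_{\cC}(T)\iota(T)$. All the inequalities are therefore equalities,
and $\cC=\cC'$.
\end{proof}

\section{Quantum Frames}
\label{sec:frames}
\subsection{Definition}
Our Hilbert spaces are either all real or all complex; the results are the same.
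\begin{definition}
A {\em frame} for $\cL$ is a Hilbert space $\cH$ with a closed subspace $a^*$
for each $a\in\cL$. Its dimension is that of $\cH$. For $A\subseteq\cL$, let
$A^*=\bigcap_{a\in A}a^*$, with $\emptyset^*=\cH$, and let $P_A$ be the
orthogonal projection on $A^*$. A {\em state} is a vector $h\in\cH$.
It defines the operation
\[
\cC_h(A)=\{b\in\cL\mid P_Ah\in b^*\}.
\]
The frame {\em presents} $\cC$ if $\cC=\cC_h$ for some $h$.
\end{definition}
Every $\cC_h$ is an L-logic~\cite[Theorem~9]{Lehmann}.

\subsection{Properties}
Since $P_Ah\in\cC_h(A)^*\subseteq A^*$, we have
\begin{equation}
\label{eq:proj}
P_Ah=P_{\cC_h(A)}h .
\end{equation}
Since $P_A$ is linear, we also have, for all $A$ and $b$:
\[
{\bf Superposition}\qquad
\{h\mid b\in\cC_h(A)\}\ \text{ is a linear subspace.}
\]
The {\em direct sum} of finitely many frames is formed by taking the orthogonal
sum of the spaces and, for each $a$, of the subspaces $a^*$. It presents every
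operation that one of the summands presents.
\begin{lemma}
\label{le:meet}
For any states $h_1,\ldots,h_l$ of a frame there is a state $h$ such that
$\cC_h(A)=\bigcap_i\cC_{h_i}(A)$ for all $A$.
\end{lemma}
\begin{proof}
Let $V$ be the span of the $h_i$. The subspace $\{h\in V\mid b\in\cC_h(A)\}$
equals $V$ exactly when $b\in\bigcap_i\cC_{h_i}(A)$. There are finitely many
pairs $(A,b)$, and $V$ is not a finite union of proper subspaces. Choose $h$
outside all those that are proper.
\end{proof}
In particular mixed states would give no new operations, since an inference is
certain in a mixture exactly when it is certain in each component.

\subsection{Representation}
We first present one logic at a time.
\begin{lemma}
\label{le:rep}
The operation of a list of length $m$ is presented by a frame of dimension~$m$.
\end{lemma}
\begin{proof}
Let $e_1,\ldots,e_m$ be an orthonormal basis, and put
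\[
u_i=e_i+\cdots+e_m,\qquad h=e_1+\cdots+e_m,\qquad
a^*=\spn\{u_i\mid i\leq m,\ a\in T_i\}.
\]
The $u_i$ form a basis, so $A^*=\spn\{u_i\mid i\leq m,\ A\subseteq T_i\}$.
If $\rho(A)=m+1$, then $A^*=\{0\}$ and $\cC_h(A)=\cL$. Otherwise let
$i=\rho(A)$. Then $u_i\in A^*$, and $h-u_i$ is orthogonal to every $u_j$ with
$j\geq i$, hence to $A^*$. Thus $P_Ah=u_i$, which lies in $b^*$ if and only if
$b\in T_i$.
\end{proof}

\begin{theorem}
\label{the:single}
Every L-logic on $n$ propositions is presented in dimension at most $2^n-1$.
Some require dimension at least $2^{\lfloor n/2\rfloor}-1$.
\end{theorem}
\begin{proof}
The first claim follows from Lemmas~\ref{le:list} and~\ref{le:rep}.

For the second, let $X,Y\subseteq\cL$ be disjoint sets of size
$\lfloor n/2\rfloor$. Enumerate their proper subsets as $X_1,\ldots,X_m$ and
$Y_1,\ldots,Y_m$ by non-decreasing size, where $m=2^{\lfloor n/2\rfloor}-1$. Put
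\[
S_j=(\cL\setminus Y)\cup Y_j,\qquad T_i=(\cL\setminus X)\cup X_i,
\]
and let $\cC$ be the operation of the list $S_1,T_1,\ldots,S_m,T_m$.
Then $\cC(X_i\cup Y_j)$ is $T_i$ if $i<j$, and $S_j$ if $j\leq i$.
All the listed sets are theories, and they are distinct.

Suppose $\cC=\cC_h$, and let $s_j=P_{S_j}h$ and $t_i=P_{T_i}h$.
Both vectors lie in $(X_i\cup Y_j)^*$. If $i<j$, then by~(\ref{eq:proj}) $t_i$
is the projection of $h$ on this subspace, so $\langle h-t_i,s_j\rangle=0$.
If $i=j$, that projection is $s_i$, so $h-s_i\perp s_i-t_i$.
As $h-t_i\perp t_i$, we get
\[
\langle h-t_i,s_i\rangle=\langle h-t_i,s_i-t_i\rangle=\|s_i-t_i\|^2 .
\]
This is not zero, because $\cC_h(S_i)\neq\cC_h(T_i)$. The matrix
$(\langle h-t_i,s_j\rangle)$ is thus triangular and invertible, and
$s_1,\ldots,s_m$ are linearly independent.
\end{proof}

\section{Universal Frames}
\label{sec:univ}
\begin{definition}
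A frame is {\em universal} if it presents every L-logic on $\cL$.
The least dimension of a universal frame for $n$ propositions is denoted $U(n)$.
\end{definition}
\begin{theorem}
\label{the:main}
For every $n\geq4$, $\ 2^{n-4}\leq\log_2U(n)\leq2^{n+1}+n$.
\end{theorem}
The lower bound takes three lemmas. The first gives rules for proving that
states are independent, the second builds a long chain, and the third applies
the rules along the chain.

\subsection{Linear families}
The inner product plays no part in the argument, so we leave it out.
\begin{definition}
A {\em linear family} is a vector space $V$, over any field, with a C-logic
$\cC_h$ on $\cL$ for each $h\in V$, such that Superposition holds.
A finite indexed collection $F$ of vectors is {\em free at} $A\subseteq\cL$ if
$\cC_g(A)\neq\cL$ for every linear combination $g$ of $F$ whose coefficients are
not all zero.
\end{definition}
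Every frame is a linear family. The zero vector lies in every subspace, so
$\cC_0(A)=\cL$ for all $A$. A collection that is free at some $A$ is therefore
linearly independent.

\begin{lemma}
\label{le:free}
The following hold in every linear family.
\begin{enumerate}
\item If $\cC_h(A)\neq\cL$, then $h$ alone is free at $A$.
\item If $F$ is free at $B$, and $A\subseteq\cC_h(B)$ for all $h$ in $F$, then
$F$ is free at $A$.
\item Let $F_0$ and $F_1$ be free at $A$, and let $p,q\in\cL$. Assume that
$p\in\cC_h(A)$ and $\cC_h(p,q)=\cL$ for all $h$ in $F_0$, and that
$q\in\cC_h(A)$ for all $h$ in $F_1$. Then the disjoint union of $F_0$ and $F_1$
is free at $A$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. By Superposition, non-zero multiples of $h$ define the same operation as $h$.

2. Let $g$ be a combination of $F$ with $\cC_g(A)=\cL$. By Superposition
$A\subseteq\cC_g(B)$, so $\cC_g(B)=\cL$ by Lemma~\ref{le:inc}.
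The coefficients of $g$ therefore vanish.

3. Let $g=g_0+g_1$, where $g_i$ is a combination of $F_i$, and assume
$\cC_g(A)=\cL$. The proposition $q$ lies in $\cC_g(A)$ and in $\cC_{g_1}(A)$.
Since $g_0=g-g_1$, it lies in $\cC_{g_0}(A)$. Superposition also gives
$p\in\cC_{g_0}(A)$ and $\cC_{g_0}(p,q)=\cL$. By Lemma~\ref{le:inc},
$\cC_{g_0}(A)=\cL$, so the coefficients of $g_0$ vanish. Then $g_1=g$, and the
coefficients of $g_1$ vanish too.
\end{proof}
The third rule doubles the size of a free collection. The second moves it to
another set of premises, where it can be doubled again with the same $p$ and
$q$. We need a long sequence of such moves.

\subsection{Ladders}
\begin{definition}
A {\em ladder} of length $m$ on a set $X$ is a sequence of pairs
$(A_1,B_1),\ldots,(A_m,B_m)$ of subsets of $X$ such that
\[
A_i\subseteq B_i,\qquad A_i\subseteq B_{i+1}\ \ (i<m),\qquad
A_j\not\subseteq B_i\ \ (i<j).
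\]
It has {\em level} $k$ if $|A_i|=k$ and $|B_i|=k+1$ for all $i$.
\end{definition}
For example, $(12,123),(14,124),(34,134)$ is a ladder of level $2$ on
$\{1,2,3,4\}$. A permutation of $X$ takes ladders to ladders.
\begin{lemma}
\label{le:ladder}
Let $|X|=s$. For $0\leq k<s$ there is a ladder on $X$ of level $k$ and length
$\binom{s-1}{k}$. If $s\geq2$, there is a ladder on $X$ of length $2^{s-2}$.
\end{lemma}
\begin{proof}
We prove the first claim by induction on $s$. If $k=0$ or $k=s-1$, a single pair
suffices. Otherwise fix $a\in X$. On $X\setminus\{a\}$ take a ladder $\Lambda$
of level $k$ and length $\binom{s-2}{k}$, and a ladder $\Lambda'$ of level $k-1$
and length $\binom{s-2}{k-1}$. The last $A$ of $\Lambda$ and the first $B$ of
$\Lambda'$ both have $k$ elements. Apply a permutation of $X\setminus\{a\}$ to
$\Lambda'$ that makes them equal. Now add $a$ to all the sets of $\Lambda'$ and
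place the result after $\Lambda$.

The three conditions hold within each part. The second holds at the junction by
the choice of the permutation. The third holds across the parts because $a$
belongs to every $A$ of the second part and to no $B$ of the first.
The level is $k$ and the length is $\binom{s-1}{k}$.

For the second claim, concatenate such ladders for the even levels
$k=0,2,4,\ldots$ below $s$. Permute each in turn so that its first $B$ includes
the last $A$ of the preceding one. The third condition holds across levels
because every $A$ of a later level has more elements than every $B$ of an
earlier one. The total length is $\sum_{k\text{ even}}\binom{s-1}{k}=2^{s-2}$.
\end{proof}

\subsection{Independent logics}
Fix a ladder of length $m\geq1$ on $X$ and an integer $r\geq1$. Let $\cL$
consist of $X$ and $2r$ further propositions $p_1,q_1,\ldots,p_r,q_r$.
For an $m\times r$ matrix $f$ of zeros and ones, put
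\[
T_i^f=B_i\cup\{p_j\mid f_{ij}=0\}\cup\{q_j\mid f_{ij}=1\},
\]
and let $\cC^f$ be the operation of the list $T_1^f,\ldots,T_m^f$.
It is an L-logic by Lemma~\ref{le:list}. The first listed set to include $A_i$
is $T_i^f$, and none contains both $p_j$ and $q_j$. Hence
\begin{equation}
\label{eq:f}
\cC^f(A_i)=T_i^f,\qquad\cC^f(p_j,q_j)=\cL .
\end{equation}
\begin{lemma}
\label{le:indep}
In a linear family, suppose that for each $f$ there is a vector $h_f$ whose
operation agrees with $\cC^f$ on the sets $A_i$ and $\{p_j,q_j\}$.
Then the $2^{mr}$ vectors $h_f$ are linearly independent.
\end{lemma}
\begin{proof}
Read each $f$ row by row, as a word of length $mr$. For a word $\sigma$, let
$F_\sigma$ be the collection of the $h_f$ such that $f$ begins with $\sigma$.
Let $i(\sigma)$ be the row of the last letter of $\sigma$, or $1$ if $\sigma$ is
empty. We show, by downward induction on the length of $\sigma$, that $F_\sigma$
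is free at $A_{i(\sigma)}$. The case of the empty word is the lemma.

If $\sigma=f$ has full length, this follows from the first rule of
Lemma~\ref{le:free}, since $T_m^f\neq\cL$.

Otherwise let $(i,j)$ be the position that follows $\sigma$. The collections
$F_{\sigma0}$ and $F_{\sigma1}$ are free at $A_i$. By~(\ref{eq:f}), $p_j$ follows
from $A_i$ for all vectors of the first, $q_j$ follows from $A_i$ for all
vectors of the second, and $\{p_j,q_j\}$ is inconsistent for all of them.
By the third rule, $F_\sigma$ is free at $A_i$. If $i(\sigma)=i$ we are done.
If not, $i(\sigma)=i-1$. In that case
$A_{i-1}\subseteq B_i\subseteq\cC^f(A_i)$ for every $f$, and by the second rule
$F_\sigma$ is free at $A_{i-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:main}]
Take $r=1$ and $|X|=n-2$. Lemma~\ref{le:ladder} gives a ladder of length
$m=2^{n-4}$. By Lemma~\ref{le:indep}, a universal frame contains $2^m$
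linearly independent states.

For the upper bound, present each L-logic in dimension less than $2^n$, by
Theorem~\ref{the:single}, and take the direct sum. By Lemma~\ref{le:count} its
dimension is less than $2^n\cdot2^{2^{n+1}}$.
\end{proof}

\section{Weaker Forms of Universality}
\label{sec:weaker}
Theorem~\ref{the:main} depends on nonmonotonicity, on exactness, and on large
sets of premises. We remove each in turn.

\subsection{Monotonic logics}
An operation is {\em monotonic} if $A\subseteq B$ implies
$\cC(A)\subseteq\cC(B)$. The {\em diagonal frame} has an orthonormal basis
$(e_S)$ indexed by the proper subsets $S$ of $\cL$, with
$a^*=\spn\{e_S\mid a\in S\}$.
\begin{theorem}
\label{the:mono}
The least dimension of a frame that presents all monotonic L-logics on $n$
propositions is $2^n-1$.
\end{theorem}
\begin{proof}
If $\cC$ is a monotonic L-logic, $\cC(A)$ is the intersection of the theories
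that include $A$. In the diagonal frame it is therefore presented by the sum of
the $e_T$ over its consistent theories $T$.

Conversely, for each proper subset $S$, let $h_S$ present the operation of the
one-element list $S$, which is monotonic. Put $g_S=h_S-P_{\cL}h_S$.
The consequences of $\emptyset$ are exactly $S$, so $g_S\neq0$ and $g_S\in a^*$
for $a\in S$. For $a\notin S$ the set $\{a\}$ is inconsistent, so
by~(\ref{eq:proj}) $g_S=h_S-P_{\{a\}}h_S$ is orthogonal to $a^*$.
The $2^n-1$ vectors $g_S$ are thus non-zero and pairwise orthogonal.
\end{proof}

\subsection{Approximate consequence}
The following is the usual construction of probabilistic semantics for
conditionals, in the tradition of Adams~\cite{Adams}. Let $\cC$ be an L-logic,
with a list $T_1,\ldots,T_m$ as in Lemma~\ref{le:list}, and let
$0<\varepsilon<1/2$. In the diagonal frame take
$h=\sum_i\varepsilon^{i/2}e_{T_i}$. Then $P_Ah=0$ exactly when $A$ is
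inconsistent. Otherwise the term $i=\rho(A)$ carries a fraction at least
$1-\varepsilon$ of $\|P_Ah\|^2$. The probability
$\|P_{\{b\}}P_Ah\|^2/\|P_Ah\|^2$ is then at least $1-\varepsilon$ for
$b\in\cC(A)$, and at most $\varepsilon$ for $b\notin\cC(A)$.
So dimension $2^n-1$ serves all L-logics once a positive error is allowed.

\subsection{Few premises}
Let $U_k(n)$ be the least dimension of a frame in which every L-logic agrees
with some $\cC_h$ on all sets of at most $k$ premises. For fixed $k$ a single
logic needs only dimension $O(n^k)$: keep in its list only the sets $\cC(A)$
with $|A|\leq k$, and apply Lemma~\ref{le:rep}.
\begin{theorem}
\label{the:k}
For fixed $k\geq2$, $\log_2U_k(n)=\Theta(n^{k+1})$. On the other hand,
$2^n-1\leq U_1(n)<(n+2)2^{n-1}$.
\end{theorem}
\begin{proof}
Let $k\geq2$. There are $2^{O(n^{k+1})}$ possible restrictions of an L-logic to
sets of at most $k$ premises. Choose an L-logic for each one that occurs,
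present it in dimension less than $2^n$, and take the direct sum. For the lower
bound let $r=\lfloor n/4\rfloor$ and $s=n-2r$, with $n$ so large that $s>k$.
Lemma~\ref{le:indep}, applied to a ladder of level $k$, involves only sets of at
most $k$ premises. It gives
$\log_2U_k(n)\geq r\binom{s-1}{k}=\Omega(n^{k+1})$.

Now let $k=1$. The lower bound in Theorem~\ref{the:mono} used only sets of at
most one premise, so it applies. For the upper bound, define for each $b\in\cL$
a frame $\cH_b$ with an orthonormal basis $(d_S)$ indexed by the subsets of
$\cL\setminus\{b\}$. In it, $c^*=\spn\{d_S\mid c\in S\}$ for $c\neq b$, and
$b^*$ consists of the vectors whose coordinates add up to zero. The direct sum
of the diagonal frame and all the $\cH_b$ has dimension $2^n-1+n2^{n-1}$.

Let $\cC$ be the operation of a list, let $|A|\leq1$, and let $b\notin\cC(A)$.
By Lemma~\ref{le:meet} it is enough to find a state $h$ such that
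$b\notin\cC_h(A)$, and $\cC(B)\subseteq\cC_h(B)$ whenever $|B|\leq1$. Put
\[
S=\{c\mid\rho(\{c\})\leq\rho(A)\},\qquad R=\{c\mid\rho(\{c\})<\rho(A)\}.
\]
If $b\notin S$, take $h=e_S$ in the diagonal frame. Then $\cC_h(B)$ is $S$ for
$B\subseteq S$ and $\cL$ otherwise. As $A\subseteq S$, this state is as
required, by~(\ref{eq:rank}).

If $b\in S$, then $b\in R$, because sets of equal rank have the same
consequences. Since $\emptyset$ has least rank, $A=\{a\}$ for some
$a\in S\setminus R$. Take $h=d_{S\setminus\{b\}}-d_{R\setminus\{b\}}$ in
$\cH_b$. It lies in $c^*$ for every $c\in R$, including $c=b$.
There are three cases for a set $B$ with $|B|\leq1$.
\begin{itemize}
\item If $B\subseteq R$, then $P_Bh=h$ and $\rho(B)<\rho(A)$, so
$\cC(B)\subseteq R\subseteq\cC_h(B)$.
\item If $B=\{c\}$ with $c\in S\setminus R$, then $P_Bh=d_{S\setminus\{b\}}$ and
$\cC_h(B)=S\setminus\{b\}$. This set includes $\cC(B)=\cC(A)$.
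In particular $b\notin\cC_h(A)$.
\item If $B=\{c\}$ with $c\notin S$, then $P_Bh=0$ and $\cC_h(B)=\cL$.\qedhere
\end{itemize}
\end{proof}

\section{Connectives}
\label{sec:conn}
Let $W$ be a set of $N$ worlds. The language is now the Boolean algebra
$\cB=2^W$, with $\wedge$, $\vee$ and $\neg$ the set operations. For $N=2^v$ this
is the propositional calculus on $v$ variables, up to classical equivalence.
A frame may still assign subspaces to the elements of $\cB$ in any way, so the
lower bounds hold however the connectives are interpreted. The frames built for
the upper bounds satisfy $(a\wedge b)^*=a^*\cap b^*$, because they come from
Lemma~\ref{le:rep} applied to lists of filters.

\subsection{Conjunction and Negation}
Lehmann's rules for a proper conjunction and negation are:
\[
\begin{array}{ll}
\wedge\text{\bf -R} & \cC(A,a\wedge b)=\cC(A,a,b),\\[2pt]
\neg\text{\bf -R1} & \cC(A,a,\neg a)=\cB,\\[2pt]
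\neg\text{\bf -R2} & \cC(A,\neg a)=\cB\ \Rightarrow\ a\in\cC(A).
\end{array}
\]
A function $\gamma:\cB\to\cB$ gives an operation on $\cB$ and an operation on
$W$:
\begin{equation}
\label{eq:gamma}
\cC(A)=\{b\mid\gamma(\textstyle\bigcap A)\subseteq b\},\qquad
\widetilde{\cC}(Y)=W\setminus\gamma(W\setminus Y),
\end{equation}
where $\bigcap\emptyset=W$. If the world $w$ is identified with the proposition
$\neg\{w\}$, then $\widetilde{\cC}$ is the restriction of $\cC$ to these $N$
propositions.
\begin{lemma}
\label{le:gamma}
Every L-logic $\cC$ on $\cB$ that satisfies the three rules has the
form~(\ref{eq:gamma}), and $\widetilde{\cC}$ is then an L-logic that determines
$\cC$. Every L-logic on $W$ whose only inconsistent set is $W$ arises in this
way.
\end{lemma}
\begin{proof}
For any $\gamma$, the inclusion $A\subseteq\cC(B)$ is equivalent to
$W\setminus\bigcap A\subseteq\widetilde{\cC}(W\setminus\bigcap B)$. Also,
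$\cC(B)$ and $\widetilde{\cC}(W\setminus\bigcap B)$ determine each other.
So $\cC$ is an L-logic if and only if $\widetilde{\cC}$ is.

Let $\cC$ be an L-logic that satisfies the rules. By $\wedge$-R and $\neg$-R1,
$\cC(A,\neg W)=\cC(A,W,\neg W)=\cB$, so $W\in\cC(A)$ by $\neg$-R2.
Cumulativity and $\wedge$-R give $\cC(A)=\cC(A,W)=\cC(\{\bigcap A\})$.
By $\wedge$-R, a theory contains $a\wedge b$ if and only if it contains $a$ and
$b$. Every theory is therefore a filter. Let $\gamma(a)$ be the least element of
$\cC(\{a\})$.

Conversely, an L-logic on $W$ whose only inconsistent set is $W$ corresponds to
a $\gamma$ such that $\gamma(a)=\emptyset$ exactly when $a=\emptyset$.
The rules $\wedge$-R and $\neg$-R1 are then clear. If $\cC(A,\neg a)=\cB$, then
$\bigcap A\subseteq a$, and so $a\in\cC(A)$.
\end{proof}

\begin{theorem}
\label{the:andneg}
Let $N\geq5$, and let $D$ be the least dimension of a frame that presents all
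L-logics on $\cB$ satisfying $\wedge$-R, $\neg$-R1 and $\neg$-R2. Then
$2^{N-5}\leq\log_2D\leq2^{N+1}+N$.
\end{theorem}
\begin{proof}
By Lemmas~\ref{le:gamma} and~\ref{le:count} there are fewer than $2^{2^{N+1}}$
such logics, each with fewer than $2^N$ consistent theories. The direct sum of
the frames given by Lemmas~\ref{le:list} and~\ref{le:rep} yields the upper
bound.

Fix $W'\subseteq W$ of size $N-1$. Given an L-logic on $W'$, extend its list
first by $W'$ and then by the other subsets of $W$ of size $N-1$. This defines
an L-logic on $W$ that agrees with the given one on the subsets of $W'$, and
whose only inconsistent set is $W$. By Lemma~\ref{le:gamma}, any frame as in the
theorem is therefore universal for the propositions $\neg\{w\}$, $w\in W'$.
So $D\geq U(N-1)$, and Theorem~\ref{the:main} applies.
\end{proof}

\subsection{Disjunction}
Of Lehmann's two rules for a proper disjunction, the first says that
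$a\in\cC(A)$ implies $a\vee b\in\cC(A)$. It follows from~(\ref{eq:gamma}).
The second is
\[
\vee\text{\bf -R2}\qquad\cC(A,a)\cap\cC(A,b)\subseteq\cC(A,a\vee b).
\]
Imposing it lowers the number of qubits from $\Theta(2^N)$ to
$(1+o(1))N\log_2N$.
\begin{theorem}
\label{the:or}
Let $N\geq1$, and let $D$ be the least dimension of a frame that presents all
L-logics on $\cB$ satisfying $\wedge$-R, $\neg$-R1, $\neg$-R2 and $\vee$-R2.
Then $N!\leq D\leq3N\cdot N!$.
\end{theorem}
\begin{proof}
For a non-empty sequence $\pi=(w_1,\ldots,w_l)$ of distinct worlds, let
$\cC^\pi$ be the operation of the list of the filters $\{b\mid w_i\in b\}$.
It has the form~(\ref{eq:gamma}), where $\gamma_\pi(a)$ consists of the first
term of $\pi$ that lies in $a$, and is empty if there is none.

{\em Upper bound.} There are fewer than $3\cdot N!$ sequences, and each
$\cC^\pi$ is presented in dimension at most $N$. Take the direct sum. By
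Lemma~\ref{le:meet}, it is enough to show that every $\cC$ in our class is the
intersection of a (possibly empty) set of operations $\cC^\pi$. This is the
decomposition of Aizerman and Malishevski~\cite{AM}. We include the proof, since
here $\gamma(a)$ may be empty.

The rule $\vee$-R2 gives $\gamma(a\cup b)\subseteq\gamma(a)\cup\gamma(b)$.
Taking $b=c\setminus a$, we get $a\cap\gamma(c)\subseteq\gamma(a)$ whenever
$a\subseteq c$. Call $\pi$ {\em admissible} if
$w_i\in\gamma(W\setminus\{w_1,\ldots,w_{i-1}\})$ for all $i$. For such $\pi$ the
last inclusion shows that $\gamma_\pi(a)\subseteq\gamma(a)$ for all $a$.
Conversely, let $w\in\gamma(a)$. Start with $c=W$. As long as
$\gamma(c)\not\subseteq a$, append an element of $\gamma(c)\setminus a$ to the
sequence and remove it from $c$. The process ends with
$\gamma(c)\subseteq a\subseteq c$, and then $\gamma(c)=\gamma(a)$ by
Cumulativity. Appending $w$ gives an admissible $\pi$ with
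$\gamma_\pi(a)=\{w\}$. Hence $\gamma(a)=\bigcup_\pi\gamma_\pi(a)$ and
$\cC(A)=\bigcap_\pi\cC^\pi(A)$, where $\pi$ ranges over the admissible
sequences.

{\em Lower bound.} If $\pi$ enumerates all of $W$, then $\cC^\pi$ satisfies the
first three rules, by Lemma~\ref{le:gamma}. It satisfies $\vee$-R2 because the
first element of a union of two sets is the first element of one of them.
Let $h_\pi$ present it. For a sequence $\sigma$ of fewer than $N$ distinct
worlds, let $c_\sigma$ be the set of the remaining worlds, and let $F_\sigma$ be
the collection of the $h_\pi$ such that $\pi$ begins with $\sigma$.

We show by downward induction that $F_\sigma$ is free at $\{c_\sigma\}$. For
length $N-1$ this is the first rule of Lemma~\ref{le:free}. Let $\sigma$ be
shorter. For each $w\in c_\sigma$, the collection $F_{\sigma w}$ is free at
$\{c_{\sigma w}\}$. Since $c_\sigma\in\cC^\pi(c_{\sigma w})$ for all $\pi$, the
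second rule makes it free at $\{c_\sigma\}$. Now unite these collections one at
a time by the third rule, with $F_0=F_{\sigma w}$ the new collection, $p=\{w\}$
and $q=\neg\{w\}$. This completes the induction. For the empty $\sigma$ we
obtain $N!$ linearly independent states.
\end{proof}

\section{Connection with previous work}
\label{sec:prev}
The semantics is that of~\cite{EG}. The setting without connectives, the order
on theories and the rules of Section~\ref{sec:conn} are from~\cite{Lehmann}.
Lemma~\ref{le:list} is a finite form of the representation of loop-cumulative
relations by ordered models in~\cite{KLM}. It is also known in optimization.
Up to complementing $\cC(A)$, C-logics are the violator spaces of G\"artner,
Matou\v{s}ek, R\"ust and \v{S}kovro\v{n}~\cite{GMRS}, who show that the acyclic
ones arise by minimizing over a linearly ordered set.

Lemma~\ref{le:rep} realizes such an order by the familiar Gram vectors of the
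kernel $\min(i,j)$. It answers Lehmann's question for finite languages, but it
serves here as a tool and no priority is claimed for it. The recursion in
Lemma~\ref{le:ladder} resembles the one behind the revolving-door enumeration of
subsets~\cite{NW}; what we need in addition is the condition
$A_j\not\subseteq B_i$.

Dimension has been studied for the logic of Birkhoff and von Neumann.
Hagge~\cite{Hagge} showed that the tautologies of $\mathbb{C}^d$ determine $d$,
and Herrmann and Ziegler~\cite{HZ} study the dimensions in which a formula is
satisfiable. There the subspaces vary, whereas in a universal frame they are
fixed and only the state varies. I know of no published bound on the dimension
of such a frame.

\section{Open Questions}
The two bounds of Theorem~\ref{the:main} differ by a factor of about $32$.
Does $2^{-n}\log_2U(n)$ converge, and to what? For a single logic,
Theorem~\ref{the:single} places the worst case between about $n/2$ and $n$
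qubits. I have not been able to determine the constant.

\section{Conclusions}
Inclusion and Loop describe exactly the logics of the states of a suitable
system of $n$ subspaces, but the smallest such system has $\Theta(2^n)$ qubits.
Every system with fewer than $2^{n-4}$ qubits misses one of the explicit logics
$\cC^f$. The same bound holds for any semantics of C-logics in which states form
a vector space and shared inferences survive superposition.

\end{document}
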